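\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemA}{Problem $\mathcal{A}$}
\newtheorem*{problemB}{Problem $\mathcal{B}$}
\newtheorem*{questionA}{Question $\mathcal{A}$}
\newtheorem*{questionB}{Question $\mathcal{B}$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: \emph{#2.}}}
\numberwithin{equation}{section}

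\begin{document}

\title[Shallow water limit of a Boussinesq system with feedback]{On the uniform stabilization and the shallow water limit of a higher order Boussinesq system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear fifth order Boussinesq system of KdV type on an interval, with the two-parameter boundary feedback of Capistrano-Filho, Gallego and Pazoto. We ask what remains of this feedback when the dispersion tends to zero at fixed amplitude. Assume that the gains are nonnegative and not both zero, and that the linear group velocity never vanishes, as is the case for the water wave coefficients. We prove exponential stability, uniformly in the small dispersion parameter, for data whose extension by zero lies in a fixed small ball of $B^{3/2}_{2,1}$, and we find the supremum of the uniform decay rates. For the linearized system, the condition on the group velocity is also necessary. The solutions with these data converge, uniformly for all positive times, to solutions of the Saint-Venant system. The limiting boundary conditions are nonlinear, and they depend on the dispersive coefficients that have disappeared from the equations.
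\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
Boussinesq systems are dispersive corrections to the shallow water, or Saint-Venant, equations. They contain two parameters: the ratio $\alpha$ of amplitude to depth, and the squared ratio $\beta$ of depth to wavelength. Starting from a model of Olver \cite{Olver}, Capistrano-Filho, Gallego and Pazoto \cite{CGP} studied a fifth order system of this kind in a channel of length $L$. After the scaling recalled in the Appendix, it reads
\begin{equation}\label{sys}
\begin{cases}
\eta_t+u_x-a\eps^2u_{xxx}+b\eps^4u_{xxxxx}+a_1(\eta u)_x+a_2\eps^2(\eta u_{xx})_x=0,\\
u_t+\eta_x-a\eps^2\eta_{xxx}+b\eps^4\eta_{xxxxx}+a_1uu_x+a_3\eps^2(\eta\eta_{xx})_x+a_4\eps^2u_xu_{xx}=0,
\end{cases}
\end{equation}
in $(0,1)\times(0,\infty)$. Here $\eps=\sqrt\beta/L$, and $\alpha$ has been absorbed into the unknown $U=(\eta,u)$. The feedback law of \cite{CGP} is
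\begin{equation}\label{bc}
\begin{cases}
\eta=\eta_x=u=u_x=0&\text{at }x=0\text{ and }x=1,\\
u_{xx}+\alpha_1\eta_{xx}=0&\text{at }x=0,\\
u_{xx}-\alpha_2\eta_{xx}=0&\text{at }x=1.
\end{cases}
\end{equation}
We assume throughout that
\[
b>0,\qquad a,a_1,\dots,a_4\in\R,\qquad \alpha_1,\alpha_2\ge0,\qquad\alpha_1+\alpha_2>0,\qquad 0<\eps\le1.
\]
The water wave coefficients used in \cite{CGP} satisfy $a>0$.

The model is meaningful for small $\eps$. In this regime it is not clear that \eqref{bc} can dissipate a fixed fraction of the energy. Indeed, for the linearized system,
\[
\frac12\frac{d}{dt}\int_0^1(\eta^2+u^2)\,dx=-b\eps^4\left(\alpha_1|\eta_{xx}(0,t)|^2+\alpha_2|\eta_{xx}(1,t)|^2\right).
\]
The smoothing effect degenerates as well. If the nonlinear terms are treated as a source, one only reaches data of size $\eps^{3/2}$ in $L^2$; see \eqref{bil} below.

\begin{problemA}
Does the feedback \eqref{bc} stabilize \eqref{sys} with a decay rate and a set of admissible data that do not shrink as $\eps\to0$? What is the best rate?
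\end{problemA}

For $\eps=0$, system \eqref{sys} is hyperbolic and accepts one boundary condition at each end, while \eqref{bc} imposes five.

\begin{problemB}
Do the solutions converge as $\eps\to0$? Which boundary conditions does the limit satisfy?
\end{problemB}

\subsection{Some previous results}
For fixed $\eps$ and positive gains, exponential stability of the linearization of \eqref{sys}--\eqref{bc} is proved in \cite{CGP}. The argument uses compactness and gives no information on the constants. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} obtained an explicit rate for the linearized system with $a<0$ and a delayed feedback. They need a bound on the length, which in our variables is a lower bound on $\eps$. For the third order KdV--KdV system, nonlinear stabilization for small data goes back to Pazoto and Rosier \cite{PR}. An explicit rate and radius were recently obtained in \cite{CCGM}, with a delay and again for bounded lengths. None of these results is uniform as $\eps\to0$.

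At $\eps=0$, boundary stabilization of small classical solutions is well understood, see Greenberg and Li \cite{GL} and Coron, d'Andr\'ea-Novel and Bastin \cite{CAB}. Such results need not survive a singular perturbation: Bastin, Coron and Hayat \cite{BCH} showed that a small diffusion can change the stability properties of a linear hyperbolic feedback loop. For vanishing dispersion, Glass and Guerrero \cite{GG} proved uniform null controllability of the linear KdV equation.

The closest work on nonlinear dispersive boundary layers is that of Bresch, Lannes and M\'etivier \cite{BLM}; see also Lannes and Weynans \cite{LW}. It concerns a Boussinesq system of BBM type with a transmission condition, and gives uniform bounds on time intervals of length $O(1/(\alpha+\beta))$. For viscous perturbations, it is classical that the boundary layer selects the boundary condition of the hyperbolic limit, see Gisclon and Serre \cite{GS} and Grenier and Gu\`es \cite{GrGu}. We know of no earlier result that justifies a nonlinear zero-dispersion limit with boundary feedback for all times.

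\subsection{Main results and comments}
The linear dispersion relation is given by $P(\xi)=\xi+a\xi^3+b\xi^5$. The least group velocity is
\[
c_*=\min_{\xi\in\R}P'(\xi)=\begin{cases}1&\text{if }a\ge0,\\ 1-\dfrac{9a^2}{20b}&\text{if }a<0.\end{cases}
\]
Set $r_i=(1-\alpha_i)/(1+\alpha_i)$, so that $|r_1r_2|<1$. When $c_*>0$, define
\[
\mu_*=\frac{c_*}{2}\log\frac1{|r_1r_2|}\in(0,\infty].
\]
Let $X_0=[L^2(0,1)]^2$, with norm $\|\cdot\|$. Let $\BB$ be the space of pairs whose extension by zero belongs to the Besov space $B^{3/2}_{2,1}(\R)$. It contains $[H^s_0(0,1)]^2$ for every $s>3/2$, and it embeds in $C^1$.

Our first result answers Problem $\mathcal A$. Solutions are understood in the mild sense of Section \ref{sec2}.

\begin{theorem}\label{main1}
Assume that $c_*>0$ and let $0<\mu<\mu_*$. There exist $\eps_0\in(0,1]$ and $\delta,C>0$ such that the following holds for $0<\eps\le\eps_0$. For every initial datum in
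\[
\mathcal O_\eps=\left\{U_0+W_0:\ \|U_0\|_{\BB}<\delta,\ \|W_0\|<\delta\eps^{3/2}\right\},
\]
system \eqref{sys}--\eqref{bc} has a unique solution in $C([0,\infty);X_0)\cap L^2_{\rm loc}([0,\infty);[H^2_0(0,1)]^2)$. Any two of these solutions satisfy
\begin{equation}\label{decay}
\|U(t)-\widetilde U(t)\|\le Ce^{-\mu t}\|U(0)-\widetilde U(0)\|,\qquad t\ge0.
\end{equation}
In particular, $\|U(t)\|\le Ce^{-\mu t}\|U(0)\|$. If $\mu$ is small enough, one can take $\eps_0=1$.
\end{theorem}

No relation between $\alpha$ and $\beta$ is required. The theorem thus covers the shallow water regime, where a small amplitude is kept fixed. It also covers data of any given size in $\BB$ in the Boussinesq regime $\alpha\sim\beta\to0$.

The second result shows that the thresholds are the right ones.

\begin{theorem}\label{main2}
Suppose that all solutions of the linearized system satisfy $\|U(t)\|\le Ce^{-\mu t}\|U(0)\|$ for all small $\eps$, with $C,\mu>0$ independent of $\eps$. Then $c_*>0$ and $\mu\le\mu_*$. When $c_*>0$, the conclusion of Theorem \ref{main1} is false for every $\mu>\mu_*$.
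\end{theorem}

We turn to Problem $\mathcal B$. In Lemma \ref{layer} we associate with each small state $V\in\R^2$ an exponentially decaying boundary layer $\LL(y;V)$, $y\ge0$, with $\LL(0;V)=-V$. The layers and the gains determine two analytic functions
\begin{equation}\label{gi}
g_i(\eta)=\alpha_i\eta-\alpha_i\left(\frac{a_1(2-\alpha_i^2)}{3}+\frac{a_2-a_3+a_4\alpha_i^2}{6a+15\sqrt b}\right)\eta^2+O(\eta^3),\qquad i=1,2.
\end{equation}
The limit problem is the Saint-Venant system
\begin{equation}\label{sv}
\begin{cases}
\eta_t+u_x+a_1(\eta u)_x=0,\quad u_t+\eta_x+a_1uu_x=0&\text{in }(0,1)\times(0,\infty),\\
u(0,t)=-g_1(\eta(0,t)),\quad u(1,t)=g_2(\eta(1,t))&\text{in }(0,\infty).
\end{cases}
\end{equation}
For a small continuous function $V(x,t)$, write
\[
\mathcal E_\eps V(x,t)=V(x,t)+\LL\Big(\frac x\eps;V(0,t)\Big)+\LL\Big(\frac{1-x}\eps;V(1,t)\Big).
\]

\begin{theorem}\label{main3}
Assume that $c_*>0$ and let $0<\mu<\mu_*$. There exist $\eps_0,\delta,C>0$ such that the following holds if $\|U_0\|_\BB<\delta$. Problem \eqref{sv} has a global Lipschitz solution $V$ with datum $U_0$, which is unique among solutions of small Lipschitz norm. For $0<\eps\le\eps_0$, the solution $U^\eps$ of \eqref{sys}--\eqref{bc} with the same datum satisfies
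\begin{equation}\label{conv}
\|U^\eps(t)-\mathcal E_\eps V(t)\|\le C\eps^{3/4}e^{-\mu t}\|U_0\|_\BB,\qquad t\ge0.
\end{equation}
If moreover $U_0\in[H^2_0(0,1)]^2$, the right hand side can be replaced by $C\eps e^{-\mu t}\|U_0\|_{H^2}$.
\end{theorem}

The layers have $L^2$ norm $O(\eps^{1/2})$, so $\|U^\eps(t)-V(t)\|\le C\eps^{1/2}e^{-\mu t}$. The clamped conditions are lost in the limit, and the feedback on the second derivatives becomes a condition on the values of $\eta$ and $u$. Although \eqref{bc} is linear, the limiting condition is in general not linear. By \eqref{gi}, it involves $a,b,a_2,a_3,a_4$, none of which appears in the differential equations in \eqref{sv}. This has a visible effect. The gains $\alpha_1=\alpha_2=1$ bring the linearized limit problem to rest in finite time, but with the water wave coefficients no small nonzero solution of \eqref{sv} ever comes to rest (Corollary \ref{cor}).

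Two terms obstruct uniform energy estimates. First, the layers have the same amplitude as the solution, so $U_x$ is of size $1/\eps$ near the ends. We absorb this with a Kato multiplier, as used in \cite{Rosier,CGP}, whose weight varies on the scale of the layer. It combines the exponential weights of \cite{CAB} with an idea of Goodman \cite{Goodman} for viscous shocks. Second, the interaction between the two directions of propagation is of size $1/\eps$ in the whole channel. We cancel it by a nonlocal correction of the energy, in the spirit of Kwon \cite{Kwon}, which is built so as to preserve the sign of the boundary terms. As in \cite{BLM}, we then differentiate in time and recover space derivatives from the equation. The space $\BB$ is reached by the regularization of Bona and Smith \cite{BS}, in the frequency envelope form described in \cite{IT}.

Section \ref{sec2} contains the linear estimates. Theorems \ref{main1}, \ref{main2} and \ref{main3} are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}. Section \ref{sec6} lists open problems. The Appendix gives the scaling and the computation of \eqref{gi}.

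\section{Uniform estimates: Linear system}\label{sec2}

Except in Section \ref{sec4}, we assume that $c_*>0$ and fix $\mu\in(0,\mu_*)$. Positive constants $c$, $C$, $\delta_j$ may depend on the coefficients, the gains and $\mu$. They never depend on $\eps$, on the time interval or on the data.

\subsection{Notation and an elliptic estimate}
Set
\[
D=\eps\partial_x,\qquad\Lambda=1-aD^2+bD^4,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $Q$ be the symmetric bilinear map with
\[
Q(U,U)=\Big(a_1\eta u+a_2\eta D^2u,\ \frac{a_1}2u^2+a_3\eta D^2\eta+\frac{a_4}2(Du)^2\Big).
\]
Then \eqref{sys} is the conservation law
\begin{equation}\label{cons}
U_t+\partial_xF_\eps(U)=0,\qquad F_\eps(U)=J\Lambda U+Q(U,U).
\end{equation}
We use the pointwise quantity $[z]_k=\sum_{j=0}^k|D^jz|$, and put $|z|_\partial=[z]_1(0)+[z]_1(1)$. Note that $|Q(Z,W)|\le C[Z]_2[W]_2$.

Since $1+a\xi^2+b\xi^4=P(\xi)/\xi\ge c_*$, the operator $\Lambda$ is positive on $H^2_0(0,1)$. Moreover,
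\begin{equation}\label{fact}
\Lambda=b(D^2+k_1D+k_0)(D^2-k_1D+k_0),\qquad k_0=b^{-1/2},\quad k_1=(a/b+2k_0)^{1/2}>0.
\end{equation}
Fix $\gamma\in(0,1]$ such that both roots of $\zeta^2+k_1\zeta+k_0$ have real part less than $-2\gamma$. A further smallness condition on $\gamma$, depending only on $a$ and $b$, is imposed in the proof of Lemma \ref{weights}. The boundary layers are measured by the weight
\[
\omega(x)=1+\eps^{-1}\big(e^{-\gamma x/\eps}+e^{-\gamma(1-x)/\eps}\big),
\]
which satisfies
\begin{equation}\label{om}
1\le\omega\le3/\eps,\qquad\int_0^1\omega\,dx\le C,\qquad\omega(x)\le e^{\gamma|x-y|/\eps}\omega(y).
\end{equation}
We endow $H^2_0$ with the norm $\|z\|_\omega=\|\omega^{1/2}[z]_2\|$, and $H^{-2}$ with the dual norm $\|\cdot\|_*$. In particular $\|f\|_*\le\|\omega^{-1/2}f\|$.

\begin{lemma}\label{ell}
Let $p\in\{2,\infty\}$ and $|s|\le1$. For $z\in W^{4,p}(0,1)$,
\[
\|\omega^s[z]_4\|_{L^p}\le C\big(\|\omega^s\Lambda z\|_{L^p}+\eps^{1/p-s}|z|_\partial\big).
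\]
There is $\delta_1>0$ such that, for $\R^2$-valued $z$, one may replace $\Lambda z$ by $J\Lambda z+Q(Z,z)$ whenever $[Z]_2\le\delta_1$.
\end{lemma}

\begin{proof}
On $\R$, the inverse of $\Lambda$ is the convolution with $\eps^{-1}K(\cdot/\eps)$, where $K\in C^2$ and $|K^{(j)}(y)|\le Ce^{-2\gamma|y|}$ for $j\le3$. Let $z_1$ be the image of $\mathbf 1_{(0,1)}\Lambda z$ under this operator. By \eqref{om} and the inequalities of Young and H\"older,
\[
\|\omega^s[z_1]_3\|_{L^p}+\eps^{1/p-s}|z_1|_\partial\le C\|\omega^s\Lambda z\|_{L^p}.
\]
The equation $\Lambda z_1=\Lambda z$ gives the same bound for $D^4z_1$.

By \eqref{fact}, $z_2=z-z_1$ has the form $f_0(x/\eps)+f_1((1-x)/\eps)$, where $f_j''+k_1f_j'+k_0f_j=0$. Consider the $4\times4$ matrix that maps the Cauchy data of $f_0,f_1$ at the origin to the values of $z_2,Dz_2$ at the two ends. It is invertible for each $\eps$, because $\Lambda$ is positive. It is continuous in $\eps$ and has an invertible limit as $\eps\to0$. Hence
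\[
[z_2]_4\le C|z_2|_\partial\big(e^{-2\gamma x/\eps}+e^{-2\gamma(1-x)/\eps}\big),
\]
and the estimate follows from \eqref{om}. The term $Q(Z,z)$ can be absorbed by the left hand side if $\delta_1$ is small.
\end{proof}

\subsection{Constant coefficients}
Let $A=-J\Lambda\partial_x$, with domain $\DD(A)$ consisting of the pairs in $[H^5(0,1)]^2$ that satisfy \eqref{bc}. By \cite[Proposition 2.1]{CGP}, $A$ generates a contraction semigroup on $X_0$ when $\alpha_1,\alpha_2\ge0$. The proof checks that $A$ and $A^*$ are dissipative, and is valid for every real $a$.

For $W=(W_1,W_2)$, put $W_\pm=(W_1\pm W_2)/\sqrt2$. Then $(AW)_\pm=\mp\Lambda\partial_xW_\pm$, and the feedback conditions become
\begin{equation}\label{refl}
D^2W_+(0)=r_1D^2W_-(0),\qquad D^2W_-(1)=r_2D^2W_+(1).
\end{equation}
We write $\tau(W)=|D^2W(0)|+|D^2W(1)|$.

\begin{lemma}\label{weights}
There is $\eps_0\in(0,1]$, equal to $1$ if $\mu$ is small, such that for $\eps\le\eps_0$ there are smooth functions $\phi_\pm$ with
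\begin{gather}
c\le\phi_\pm\le C,\qquad[\phi_\pm']_4\le C\omega,\qquad\mp\phi_\pm'\ge2\mu\phi_\pm+c\,\omega,\label{w1}\\
\phi_-(0)-r_1^2\phi_+(0)\ge c,\qquad\phi_+(1)-r_2^2\phi_-(1)\ge c.\label{w2}
\end{gather}
Moreover, let $\phi=\frac12(\phi_++\phi_-)$, $\tilde\phi=\frac12(\phi_+-\phi_-)$ and $S_0=\phi+\tilde\phi J$. Then, for $W\in\DD(A)$,
\begin{equation}\label{kato}
2\langle AW,S_0W\rangle+2\mu\langle W,S_0W\rangle\le-c\big(\|W\|_\omega^2+\tau(W)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For $v\in H^5\cap H^2_0$ and smooth $\psi$, integration by parts gives
\begin{equation}\label{id}
-2\int_0^1\psi\,v\,\Lambda v_x\,dx=\KK_{\psi'}(v)-b\,\psi\,(D^2v)^2\Big|_0^1,
\end{equation}
where
\[
\KK_\sigma(v)=\int_0^1\Big((\Lambda\sigma)v^2+(3a\sigma-5bD^2\sigma)(Dv)^2+5b\sigma(D^2v)^2\Big)dx.
\]
The form $\KK_1$ has symbol $P'(\eps\xi)$. By Plancherel's theorem, $\KK_1(z)\ge c_*\|z\|^2$ and $\KK_1(z)\ge c\|[z]_2\|^2$ for $z\in H^2_0$. If $z=e^{kx/2}v$, then $e^{kx/2}D^jv=(D-k\eps/2)^jz$. Therefore
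\[
\KK_{e^{kx}}(v)\ge(1-C_0|k|\eps)\,\KK_1(e^{kx/2}v)\qquad\text{for }|k|\eps\le1,
\]
with $C_0=C_0(a,b)$. We require $\gamma\le1/(2C_0)$. Since $\omega$ is a positive combination of exponentials with $|k|\eps\le\gamma$, it follows that $\KK_\omega(v)\ge c\|v\|_\omega^2$.

Choose $\nu$ with $\mu<c_*\nu<\mu_*$. Then $r_1^2r_2^2e^{4\nu}<1$, so there is $\lambda_0>r_1^2$ with $\lambda_0r_2^2e^{4\nu}<1$. Choose $\eps_0$ such that
\[
2\nu\eps_0\le\gamma,\qquad\mu':=c_*\nu(1-2C_0\nu\eps_0)>\mu.
\]
For small $\mu$, the choice $\nu=3\mu/c_*$, $\eps_0=1$ is admissible. Set
\[
\phi_+(x)=e^{-2\nu x}+d\int_x^1\omega,\qquad\phi_-(x)=\lambda_0e^{2\nu x}+d\int_0^x\omega.
\]
By \eqref{om}, properties \eqref{w1} and \eqref{w2} hold for a small $d>0$ independent of $\eps$. After decreasing $d$, we also have
\[
\KK_{-\phi_+'}(v)\ge2\mu'\int_0^1e^{-2\nu x}v^2\,dx+cd\|v\|_\omega^2\ge2\mu\int_0^1\phi_+v^2\,dx+cd\|v\|_\omega^2,
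\]
and likewise for $\KK_{\phi_-'}$. Finally $(S_0W)_\pm=\phi_\pm W_\pm$, so \eqref{id} yields
\[
2\langle AW,S_0W\rangle=-\KK_{-\phi_+'}(W_+)-\KK_{\phi_-'}(W_-)-b\big(\phi_+(D^2W_+)^2-\phi_-(D^2W_-)^2\big)\Big|_0^1.
\]
By \eqref{refl} and \eqref{w2}, the boundary contribution is at most $-c\,\tau(W)^2$.
\end{proof}

From now on $\eps\le\eps_0$. Let $Y_T=C([0,T];X_0)\cap L^2(0,T;[H^2_0]^2)$, and set
\[
\|W\|_{Y_T}=\sup_{t\le T}e^{\mu t}\|W\|+\Big(\int_0^Te^{2\mu t}\|W\|_\omega^2\,dt\Big)^{1/2},\qquad
\|f\|_{*,T}=\Big(\int_0^Te^{2\mu t}\|f\|_*^2\,dt\Big)^{1/2}.
\]
For $W(0)\in\DD(A)$ and $f\in C^1([0,T];X_0)$, the equation $W_t=AW+f$ has a classical solution. Multiplying by $S_0W$ and using \eqref{kato}, we get
\begin{equation}\label{lin}
\|W\|_{Y_T}\le C\big(\|W(0)\|+\|f\|_{*,T}\big).
\end{equation}
Thus Duhamel's formula extends by density to $W(0)\in X_0$ and $f\in L^2(0,T;[H^{-2}]^2)$. All evolution equations below that involve $A$ are understood in this sense, with every term other than $AW$ regarded as a source.

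\subsection{Variable coefficients}
The next proposition is the main estimate of the paper.

\begin{proposition}\label{var}
There is $\delta_0>0$ with the following property. Let $Z$ be smooth on $[0,1]\times[0,T]$, with
\begin{equation}\label{hyp}
|Z|+[Z_t]_1+\omega^{-1}[Z_x]_4\le\delta_0.
\end{equation}
Then every solution $W\in Y_T$ of $W_t=AW-\partial_xQ(Z,W)+f$ satisfies \eqref{lin}.
\end{proposition}

\begin{proof}
In the first three steps the time is fixed and $W\in\DD(A)$. The constants do not depend on $\delta_0\le1$.

\step{1}{The principal part}
Consider the symmetric matrices
\begin{equation}\label{E}
E_0=\frac{a_1}2\begin{pmatrix}0&Z_2\\Z_2&Z_1\end{pmatrix},\qquad E_2=\frac{Z_1}2\begin{pmatrix}a_3&0\\0&a_2\end{pmatrix}.
\end{equation}
Each term of $\partial_xQ(Z,W)-J(E_0+DE_2D)W_x$ contains a derivative of $Z$, and is bounded by $C[Z_x]_2[W]_2$. Let $\chi(x)=\chi_0(x/\eps)\chi_0((1-x)/\eps)$, where $\chi_0$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Then $[1-\chi]_5\le C\eps\omega$. Define the symmetric differential operators
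\[
\ell z=\chi E_0z+D(\chi E_2Dz),\qquad mz=\phi\chi E_0z+D(\phi\chi E_2Dz).
\]
Their coefficients have compact support in $(0,1)$. We have
\begin{equation}\label{princ}
\partial_xQ(Z,W)=J\ell W_x+R,\qquad\|R\|_*\le C\delta_0\|W\|_\omega.
\end{equation}
Here the term $D((1-\chi)E_2DW_x)$ in $R$ is estimated by moving the outer $D$ onto the test function.

Write $\ell_x=\partial_x\ell-\ell\partial_x$. By \eqref{hyp}, \eqref{w1} and Leibniz's rule,
\begin{equation}\label{comm}
\begin{gathered}
{}[\ell z]_j\le C\delta_0[z]_{j+2}\quad(j\le3),\qquad|\ell_xz|\le C\delta_0\,\omega[z]_2,\\
|(\Lambda\ell-\ell\Lambda)z|\le C\delta_0\,\eps\omega[z]_5,\qquad|(m-\phi\ell)z|\le C\delta_0\,\eps\omega|Dz|.
\end{gathered}
\end{equation}
The first three bounds also hold with $m$ in place of $\ell$.

\step{2}{The corrected multiplier}
Let $G$ be the inverse of $\Lambda:H^4\cap H^2_0\to L^2$, and set
\[
S=S_0+\tfrac12(mG+Gm).
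\]
By Lemma \ref{ell}, $mG$ and its time derivative have norm at most $C\delta_0$ on $X_0$. The same is true of the adjoint $Gm$. Hence $S$ is self-adjoint and
\begin{equation}\label{S}
\|S-S_0\|_{X_0\to X_0}+\|S_t\|_{X_0\to X_0}\le C\delta_0.
\end{equation}
Let $\Psi=GW$. Since $m\Psi$ has compact support, $m\Psi=G\Lambda m\Psi$. Therefore
\[
SW=S_0W+m\Psi+\Theta,\qquad\Theta=\tfrac12G(m\Lambda-\Lambda m)\Psi.
\]
Lemma \ref{ell}, the equation $\Lambda\Psi=W$ and \eqref{comm} give
\begin{equation}\label{psi}
\|\omega^{1/2}[\Psi]_5\|\le C\|W\|_\omega,\qquad\|\omega^{-1/2}[\Theta]_4\|\le C\delta_0\,\eps\|W\|_\omega.
\end{equation}
As $\eps\omega\le3$, we conclude that $SW\in[H^2_0]^2$ and $\|SW\|_\omega\le C\|W\|_\omega$.

\step{3}{The cancellation}
We write $X\simeq X'$ when $|X-X'|\le C\delta_0(\|W\|_\omega^2+\tau(W)^2)$. We claim that
\begin{equation}\label{cancel}
\langle J(\Lambda+\ell)W_x,SW\rangle\simeq\langle J\Lambda W_x,S_0W\rangle.
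\end{equation}
The difference of the two sides is $I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\langle J(\Lambda+\ell)W_x,\Theta\rangle,&I_2&=\langle\ell W_x,\tilde\phi W\rangle,\\
I_3&=\langle\phi\ell W_x,JW\rangle+\langle J\Lambda W_x,m\Psi\rangle,&I_4&=\langle J\ell W_x,m\Psi\rangle.
\end{align*}

Since $W_x$, $\Theta$ and $\Theta_x$ vanish at the ends,
\[
I_1=\eps^{-1}\langle DW,(\Lambda+\ell)J\Theta\rangle+b\,D^2W\cdot JD^2\Theta\Big|_0^1.
\]
The trace inequality on intervals of length $\eps$ gives $\tau(\Theta)\le C\eps^{-1}\|\omega^{-1/2}[\Theta]_3\|$. So $I_1\simeq0$ by \eqref{psi}.

By the symmetry of $E_0$ and $E_2$,
\[
I_2=-\tfrac12\langle(\tilde\phi\chi E_0)_xW,W\rangle+\tfrac12\langle(\tilde\phi\chi E_2)_xDW,DW\rangle-\langle\tilde\phi'\chi E_2D^2W,W\rangle\simeq0.
\]

For $I_3$, estimates \eqref{comm} and \eqref{psi} give
\begin{gather*}
\langle\phi\ell W_x,JW\rangle\simeq\langle mW_x,JW\rangle\simeq-\langle mW,JW_x\rangle,\\
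\langle J\Lambda W_x,m\Psi\rangle=\langle JW_x,\Lambda m\Psi\rangle\simeq\langle JW_x,mW\rangle.
\end{gather*}
Thus $I_3\simeq0$.

For $I_4$, let $\Xi=\ell\Psi$, which has compact support. By \eqref{comm},
\[
|(m\Psi)_x-\phi\,\Xi_x|\le C\delta_0\,\omega[\Psi]_2,\qquad|\ell W-\Lambda\Xi|\le C\delta_0\,\eps\omega[\Psi]_5,\qquad[\Xi]_3\le C\delta_0[\Psi]_5.
\]
Consequently,
\[
I_4\simeq-\langle J\ell W,(m\Psi)_x\rangle\simeq-\langle J\ell W,\phi\,\Xi_x\rangle\simeq-\langle J\Lambda\Xi,\phi\,\Xi_x\rangle.
\]
Now $J\Lambda\Xi\cdot\Xi_x$ is the $x$-derivative of
\[
\tfrac12J\Xi\cdot\Xi-\tfrac a2JD\Xi\cdot D\Xi+b\,JD^3\Xi\cdot D\Xi-\tfrac b2JD^2\Xi\cdot D^2\Xi.
\]
Since $|\phi'|\le C\omega$, one more integration by parts gives $I_4\simeq0$. This proves \eqref{cancel}.

\step{4}{Conclusion}
Let $W$ be a classical solution of $W_t=AW+\tilde f$, and put $f=\tilde f+\partial_xQ(Z,W)$. By \eqref{princ}, $W_t=-J(\Lambda+\ell)W_x+f-R$. From \eqref{kato}, \eqref{S} and \eqref{cancel} we obtain
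\[
\frac d{dt}\langle SW,W\rangle+2\mu\langle SW,W\rangle\le-(c-C\delta_0)\big(\|W\|_\omega^2+\tau(W)^2\big)+C\|f\|_*\|W\|_\omega.
\]
For small $\delta_0$, the operator $S$ is uniformly positive and \eqref{lin} follows. In the general case, approximate $W(0)$ and $\tilde f=f-\partial_xQ(Z,W)$ by smooth data. The classical solutions converge to $W$ in $Y_T$, so the corresponding sources converge to $f$ in $L^2(0,T;[H^{-2}]^2)$, and the estimate passes to the limit.
\end{proof}

\section{Well-posedness and stability: Nonlinear system}\label{sec3}

\subsection{Local solutions}
For $z\in H^2_0$ we have $\|Dz\|^2\le\|z\|\|D^2z\|$ and $\|Dz\|_{L^\infty}^2\le2\eps^{-1}\|Dz\|\|D^2z\|$. Hence
\begin{equation}\label{gn}
\begin{gathered}
\|z_x\|_{L^\infty}\le C\eps^{-3/2}\|z\|^{1/4}\|z\|_\omega^{3/4},\\
\|Q(U,W)\|_{L^1}\le C\big(\|U\|\|W\|_\omega+\|U\|_\omega\|W\|\big).
\end{gathered}
\end{equation}
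In particular,
\begin{equation}\label{bil}
\|\partial_xQ(U,W)\|_{*,T}\le C\eps^{-3/2}\|U\|_{Y_T}\|W\|_{Y_T}.
\end{equation}
A solution of \eqref{sys}--\eqref{bc} on $[0,T]$ is, by definition, a function $U\in Y_T$ such that $U_t=AU-\partial_xQ(U,U)$.

\begin{proposition}\label{local}
For every $U_0\in X_0$ there is a unique maximal solution with $U(0)=U_0$. It is global if $\|U(t)\|$ stays bounded. If $U_0\in[C_c^\infty(0,1)]^2$, the solution is smooth up to the boundary and satisfies \eqref{sys}--\eqref{bc} pointwise.
\end{proposition}

\begin{proof}
In this proof constants may depend on $\eps$. Let $B=B(U,W)$ solve $B_t=AB-\partial_xQ(U,W)$ with $B(0)=0$. Multiply by $S_0B$, and use \eqref{kato}, \eqref{gn} and H\"older's inequality in time. This gives
\[
\|B(U,W)\|_{Y_T}\le C_\eps T^{1/8}\|U\|_{Y_T}\|W\|_{Y_T},\qquad T\le1.
\]
The first two assertions follow from the contraction principle. By subdividing $[0,T]$, we also see that $W_t=AW-\partial_xQ(Z,W)+f$ is uniquely solvable in $Y_T$ for every $Z\in Y_T$, and that $W$ depends continuously on $Z$ and $f$.

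Now let $U_0$ be smooth with compact support. The time derivatives at $t=0$, computed formally from \eqref{cons}, have the same property. Let $\mathcal P(t)$ be the resulting Taylor polynomial of degree $n$. Then $W=U-\mathcal P$ solves
\[
W_t=AW-\partial_xQ(2\mathcal P+W,W)+f,\qquad W(0)=0,
\]
where $f$ is smooth and vanishes to order $n$ at $t=0$. Extend $W$ and $f$ by zero to $t<0$. The backward difference quotients of $W$ in time solve linear equations of the above type, with zero data and with convergent coefficients and sources. They therefore converge in $Y_T$, so $W_t\in Y_T$ and $W_t(0)=0$. The argument can be repeated $n$ times.

As $n$ is arbitrary, $U\in C^\infty([0,T];[H^2_0]^2)$. Solving \eqref{cons} for $\partial_x^5U$ improves $H^k$ to $H^{k+2}$ for each $k\ge2$, so $U$ is smooth. A mild solution of class $C^1$ with a continuous source takes values in $\DD(A)$, see \cite[Chapter 4, Theorem 2.4]{Pazy}. Hence \eqref{bc} holds.
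\end{proof}

\subsection{A priori estimates}
For a smooth function $U$, define the functions of time
\[
M(U)=\big\|[U]_4+[U_t]_4\big\|_{L^\infty(0,1)},\qquad N(U)=\|U\|+\|U_t\|+\|U_{tt}\|.
\]
The following lemma replaces the Sobolev embedding.

\begin{lemma}\label{sob}
Let $W,Z,\Sigma$ be smooth on $[0,1]$, with $|W|_\partial=0$ and $[Z]_2$ small enough. Put $\Phi=J\Lambda W+Q(Z,W)+\Sigma$. Then, for $\eps\le h\le1$,
\[
\|[W]_4\|_{L^\infty}\le C\big(h^{-1/2}\|W\|+h^{1/2}\|\Phi_x\|+\|\Sigma\|_{L^\infty}\big).
\]
\end{lemma}

\begin{proof}
Given $x$, take an interval $I\subset[0,1]$ of length $h$ containing $x$. Since $\eps\le h$, there is a smooth $\psi\ge0$, supported in the interior of $I$, with $\int\psi=1$ and $\|\Lambda\psi\|\le Ch^{-1/2}$. Then $|\Phi(x)-\int\Phi\psi|\le h^{1/2}\|\Phi_x\|$, and
\[
\Big|\int\Phi\psi\Big|\le Ch^{-1/2}\|W\|+\|Q(Z,W)\|_{L^\infty}+\|\Sigma\|_{L^\infty}.
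\]
Apply Lemma \ref{ell} with $(p,s)=(\infty,0)$ and absorb the term $Q(Z,W)$.
\end{proof}

\begin{lemma}\label{tame}
There is $\delta_2>0$ with the following property. Let $U,\widetilde U$ be smooth solutions on $[0,T]$ with $M(U),M(\widetilde U)\le\delta_2$. Then $Z=U+\widetilde U$ satisfies \eqref{hyp}, and
\begin{gather}
[U_x]_4\le CM(U)\,\omega,\qquad M(U)+\|\omega^{-1/2}[U_{tx}]_4\|\le CN(U),\label{t1}\\
\|U-\widetilde U\|_{Y_T}\le C\|U(0)-\widetilde U(0)\|,\qquad\sum_{k=0}^2\|\partial_t^kU\|_{Y_T}\le CN(U)(0).\label{t2}
\end{gather}
\end{lemma}

\begin{proof}
Write $M=M(U)$ and $N=N(U)$. Lemma \ref{sob} with $h=1$, applied to $U$ and to $U_t$, gives $M\le CN$. Equation \eqref{cons} and its time derivative can be written as
\[
J\Lambda U_x+Q(2U,U_x)=-U_t,\qquad J\Lambda U_{tx}+Q(2U,U_{tx})=-U_{tt}-2Q(U_x,U_t).
\]
Also $\eps|U_x|_\partial+\eps|U_{tx}|_\partial\le CM$. Apply Lemma \ref{ell} with $(p,s)=(\infty,-1)$ to the first equation, and then with $(p,s)=(2,-1/2)$ to the second. Since $\int\omega\le C$, we get \eqref{t1}. Hence \eqref{hyp} holds for small $\delta_2$.

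The difference $W=U-\widetilde U$ solves $W_t=AW-\partial_xQ(U+\widetilde U,W)$, so Proposition \ref{var} gives the first part of \eqref{t2}. The same proposition applies to $U$ with $(Z,f)=(U,0)$, to $U_t$ with $(Z,f)=(2U,0)$, and to $U_{tt}$ with $Z=2U$ and $f=-4Q(U_t,U_{tx})$. In the last case $\|f\|_*\le CMN\le C\delta_2N$ by \eqref{t1}. Therefore
\[
\sum_{k=0}^2\|\partial_t^kU\|_{Y_T}\le CN(0)+C\delta_2\sum_{k=0}^2\|\partial_t^kU\|_{Y_T},
\]
and it suffices to decrease $\delta_2$.
\end{proof}

Note that $N(U)$ is not assumed to be small. This is what allows data below $H^2$.

\subsection{Proof of Theorem \ref{main1}}
Let $\|U_0\|_\BB<\delta\le1$, and extend $U_0$ by zero.

\step{1}{Regularization of the data}
With a fixed smooth partition of unity, write $U_0=f_0+f_1$, where $f_0$ is supported in $[0,2/3]$ and $f_1$ in $[1/3,1]$. Take $\rho\in C_c^\infty(0,1/4)$ with $\int\rho=1$ and $\int x\rho=0$. For $n\ge0$ and $h=2^{-n}$, set
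\begin{gather*}
U_0^n=h^{-1}\rho(\cdot/h)*f_0+h^{-1}\rho(-\cdot/h)*f_1\in[C_c^\infty(0,1)]^2,\\
c_n=h^{-3/2}\sum_{j=0,1}\big\|\min\{1,h^2(1+\xi^2)\}\widehat f_j\big\|_{L^2(\R)}.
\end{gather*}
Clearly $c_{n-1}\le2c_n$, and a dyadic decomposition in $\xi$ gives $\sum_nc_n\le C\|U_0\|_\BB$. Since $|1-\widehat\rho(\xi)|\le C\min\{1,\xi^2\}$ and $\widehat\rho$ decays rapidly,
\begin{equation}\label{reg}
\|U_0-U_0^n\|\le Ch^{3/2}c_n,\qquad\|U_0^n\|_{H^k}\le Ch^{3/2-k}c_n\quad(2\le k\le10).
\end{equation}
We only use indices with $h\ge\eps$. For these, the embedding $\BB\subset C^1$ gives
\begin{equation}\label{reg2}
[U_0^n]_8+[\partial_xU_0^n]_8\le C\|U_0\|_\BB.
\end{equation}

Let $U^n$ be the smooth solution with datum $U_0^n$. Put $U^{-1}=0$ and $W^n=U^n-U^{n-1}$. By \eqref{reg} and interpolation, $\|W^n(0)\|_{H^k}\le Ch^{3/2-k}c_n$ for $0\le k\le10$. At $t=0$, equation \eqref{cons} and \eqref{reg2} give
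\[
[U^n_t]_4\le C[U^n_x]_8,\qquad|U^n_{tt}|\le C\big([U^n_x]_8+[U^n_{xx}]_8\big),\qquad|W^n_t|\le C\big([W^n]_2+[W^n_x]_4\big).
\]
Using $\eps\le h$, we conclude that, at $t=0$,
\begin{equation}\label{init}
M(U^n)\le C\delta,\qquad N(U^n)\le Ch^{-1/2}c_n,\qquad\|W^n\|+h\|W^n_t\|\le Ch^{3/2}c_n.
\end{equation}

\step{2}{Global smooth solutions}
We claim that there is $C_1$ such that, for small $\delta$ and all $n$ with $2^{-n}\ge\eps$, the solution $U^n$ is global and
\begin{equation}\label{ind}
M(W^n)\le C_1c_ne^{-\mu t},\qquad M(U^n)\le C_1e^{-\mu t}\sum_{j\le n}c_j\le\frac{\delta_2}2.
\end{equation}
Assume this for all smaller indices. Let $[0,T]$ be an interval on which $U^n$ exists and $M(U^n)\le\delta_2$. Such intervals exist by \eqref{init}. On $[0,T]$, \eqref{t2} and \eqref{init} give
\[
\|W^n\|\le Ch^{3/2}c_ne^{-\mu t},\qquad\|W^n_{tt}\|\le\|U^n_{tt}\|+\|U^{n-1}_{tt}\|\le Ch^{-1/2}c_ne^{-\mu t}.
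\]
It follows that $\|W^n_t\|\le Ch^{1/2}c_ne^{-\mu t}$. For $t\ge h$ this is Taylor's formula on $[t-h,t]$. For $t\le h$ we integrate $W^n_{tt}$ from $0$ and use \eqref{init}.

With $Z=U^n+U^{n-1}$, we have
\begin{gather*}
\partial_x\big(J\Lambda W^n+Q(Z,W^n)\big)=-W^n_t,\\
\partial_x\big(J\Lambda W^n_t+Q(Z,W^n_t)+Q(Z_t,W^n)\big)=-W^n_{tt}.
\end{gather*}
Lemma \ref{sob} gives first $[W^n]_4\le Chc_ne^{-\mu t}$, and then $[W^n_t]_4\le Cc_ne^{-\mu t}$. These constants were obtained using only $M(U^n),M(U^{n-1})\le\delta_2$, so they do not depend on $n$ or $T$. This fixes $C_1$. Summing over the indices, we get \eqref{ind} on $[0,T]$ if $\delta$ is small. The claim follows by continuity and Proposition \ref{local}.

\step{3}{The remainder}
Choose $n$ with $\eps\le2^{-n}<2\eps$. Let $U$ be the maximal solution with datum $U_0+W_0\in\mathcal O_\eps$, and let $W=U-U^n$. By \eqref{reg}, $\|W(0)\|\le C\delta\eps^{3/2}$. Moreover,
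\[
W_t=AW-\partial_xQ(2U^n,W)-\partial_xQ(W,W).
\]
Proposition \ref{var} and \eqref{bil} yield
\[
\|W\|_{Y_T}\le C\delta\eps^{3/2}+C\eps^{-3/2}\|W\|_{Y_T}^2.
\]
For small $\delta$, continuity in $T$ gives $\|W\|_{Y_T}\le2C\delta\eps^{3/2}$. Hence $U$ is global.

Let $\widetilde U=\widetilde U^n+\widetilde W$ be a second solution, decomposed in the same way. Apply Proposition \ref{var} to $U-\widetilde U$, with $Z=U^n+\widetilde U^n$ and $f=-\partial_xQ(W+\widetilde W,U-\widetilde U)$. By \eqref{bil}, $\|f\|_{*,T}\le C\delta\|U-\widetilde U\|_{Y_T}$. This term is absorbed, and \eqref{decay} follows.\qed

\section{Optimal decay rate for the linearized system}\label{sec4}

\begin{proof}[Proof of Theorem \ref{main2}]
We work with complex valued solutions, and use $\Lambda\partial_x=i\eps^{-1}P(-iD)$.

\step{1}{Vanishing group velocity}
The obstruction is the one familiar from discretized wave equations \cite{Zuazua}. If $c_*\le0$, there is a real $\xi_0$ with $P'(\xi_0)=0$. Take $W_+=\psi(x)e^{i\xi_0x/\eps}$ and $W_-=0$, where $\psi\in C_c^\infty(0,1)$ and $\|\psi\|=1$. Then $\|AW+i\eps^{-1}P(\xi_0)W\|\le C\eps$. Since the semigroup is contractive, $\|e^{tA}W\|\ge1-C\eps t$. This excludes uniform decay.

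\step{2}{Eigenvalues near the line $\operatorname{Re}\lambda=-\mu_*$}
Let $c_*>0$ and $r_1r_2\neq0$; if $r_1r_2=0$ there is nothing to prove. Choose $\xi_*\in\R$ with $P'(\xi_*)=c_*$. Put $\lambda=s-i\eps^{-1}P(\xi_*)$, with $s$ in a fixed bounded subset of $\C$. The equation $\lambda v+\Lambda v_x=0$ becomes
\[
\big(P(-iD)-P(\xi_*)-i\eps s\big)v=0.
\]
The polynomial $P-P(\xi_*)$ has a simple real root and two roots in each of the open upper and lower half-planes. For small $\eps$ we can therefore factor
\[
P(\zeta)-P(\xi_*)-i\eps s=b(\zeta-\xi)\Pi_+(\zeta)\Pi_-(\zeta),\qquad\xi=\xi_*+\frac{i\eps s}{c_*}+O(\eps^2).
\]
Here $\Pi_\pm$ are monic quadratics with roots in $\{\pm\operatorname{Im}\zeta>c\}$. They depend holomorphically on $\eps s$, and are conjugate when $s=0$.

We look for $v=e^{i\xi x/\eps}+v_++v_-$ in $H^2_0$, with $\Pi_\pm(-iD)v_\pm=0$. The unknowns are $(v_+,Dv_+)(0)$ and $(v_-,Dv_-)(1)$. They solve a linear system with matrix $I+O(e^{-c/\eps})$, so they are bounded and holomorphic in $s$. Applying $\Pi_+(-iD)$ to $v$ at $x=0$, and $\Pi_-(-iD)$ at $x=1$, we find
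\[
-D^2v(0)=\Pi_+(\xi)+O(e^{-c/\eps}),\qquad-D^2v(1)=\Pi_-(\xi)e^{i\xi/\eps}+O(e^{-c/\eps}).
\]
Thus
\[
\mathcal T(s):=\frac{D^2v(1)}{D^2v(0)}=e^{i\vartheta_\eps}e^{-s/c_*}+O(\eps),
\]
with $\vartheta_\eps$ real and independent of $s$.

Set $W_+(x)=v(x)$ and $W_-(x)=r_2\mathcal T(s)v(1-x)$. The second condition in \eqref{refl} holds, and the first one is equivalent to $r_1r_2\mathcal T(s)^2=1$. This equation has the form $e^{-2(s-s_\eps)/c_*}-1=O(\eps)$, where $\operatorname{Re}s_\eps=-\mu_*$ and $|\operatorname{Im}s_\eps|\le\pi c_*$. By Rouch\'e's theorem it has a root $s=s_\eps+O(\eps)$. So $A$ has an eigenvalue with real part $-\mu_*+O(\eps)$, and $\mu\le\mu_*$.

\step{3}{The nonlinear system}
Let $c_*>0$, and fix a small $\eps$ and $U_0\in[C_c^\infty(0,1)]^2$. By \eqref{lin} and \eqref{bil}, the solution with datum $\sigma U_0$ is $\sigma e^{tA}U_0+O(\sigma^2)$ in $X_0$ as $\sigma\to0$. By density, \eqref{decay} then implies the linear estimate with the same $C$ and $\mu$. The last assertion follows from Step 2.
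\end{proof}

The solutions of the linearization of \eqref{sv} satisfy $V(t+2)=r_1r_2V(t)$. So, if $a<0$, $c_*>0$ and $r_1r_2\neq0$, the limit problem decays strictly faster than the rate $\mu_*$. The loss is caused by slow waves of length $O(\eps)$.

\section{Shallow water limit for the nonlinear system}\label{sec5}

We write $F_0(\eta,u)=(u+a_1\eta u,\eta+\frac{a_1}2u^2)$ for the flux in \eqref{sv}. It is invertible near the origin.

\subsection{The boundary layer}
In the next lemma, $D$ stands for $\partial_y$ in $\Lambda$, $Q$ and $[\cdot]_k$.

\begin{lemma}\label{layer}
For small $V\in\R^2$, the problem
\begin{equation}\label{ode}
J\Lambda\LL+Q(2V+\LL,\LL)=0\quad(y>0),\qquad\LL(0)=-V,\quad\LL'(0)=0,
\end{equation}
has a unique solution $\LL(\cdot;V)$ for which $\sup_ye^{\gamma y}[\LL]_4$ is small. It is analytic in $V$, and $[\LL]_4\le C|V|e^{-\gamma y}$. Let $\Gamma(V)=\sqrt b\,\LL''(0;V)$. There are analytic functions $g_1,g_2$, with the expansions \eqref{gi}, such that for small $V=(\eta,u)$
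\begin{equation}\label{gam}
\Gamma_2+\alpha_1\Gamma_1=0\iff u=-g_1(\eta),\qquad\Gamma_2-\alpha_2\Gamma_1=0\iff u=g_2(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Consider the Banach space of $z\in C^4([0,\infty))$ with $e^{\gamma y}[z]_4$ bounded. The map $z\mapsto(e^{\gamma y}\Lambda z,z(0),z'(0))$ is an isomorphism from this space onto $C_b([0,\infty))\times\R^2$. Its inverse is obtained as in Lemma \ref{ell}: one convolves with $K$ and adds a solution of $z''+k_1z'+k_0z=0$. The analytic implicit function theorem now gives $\LL$.

In the Appendix we show that, with $\kappa=1/(6a+15\sqrt b)$,
\begin{equation}\label{exp}
\begin{aligned}
\Gamma_1(\eta,u)&=\eta+a_3\kappa\eta^2+\big(\tfrac13a_1-a_4\kappa\big)u^2+O(|V|^3),\\
\Gamma_2(\eta,u)&=u+\big(\tfrac23a_1+a_2\kappa\big)\eta u+O(|V|^3).
\end{aligned}
\end{equation}
Hence the equation $\Gamma_2=\alpha_i\Gamma_1$ defines $u=g_i(\eta)$, and substitution gives \eqref{gi}. Problem \eqref{ode} is invariant under a change of sign of the second components of $V$ and $\LL$. So $\Gamma_1$ is even and $\Gamma_2$ is odd in $u$, which gives \eqref{gam}.
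\end{proof}

\subsection{The outer state}
For a small Lipschitz function $V=(V_1,V_2)$, we measure the failure of \eqref{sv} at time $t$ by
\[
\RR(V)=\big\|\omega^{-1/2}\big(V_t+\partial_xF_0(V)\big)\big\|+\big|V_2+g_1(V_1)\big|(0,t)+\big|V_2-g_2(V_1)\big|(1,t).
\]
The flux $F_\eps(U)$ has derivative $-U_t$, so it has no boundary layer to leading order. We use it to remove the layers from $U$.

\begin{lemma}\label{outer}
Let $U$ be a smooth solution of \eqref{sys}--\eqref{bc} with $M=M(U)$ small enough. Define $V=F_0^{-1}(F_\eps(U))$. Then
\begin{gather}
|V|+|V_t|+[V_x]_4\le CM,\qquad|V-U|\le C\eps[U_x]_3,\label{o1}\\
[U-\mathcal E_\eps V]_4\le C\eps M,\qquad\RR(V)\le C\eps N(U).\label{o2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound in \eqref{o1} follows from
\[
\partial_xF_\eps(U)=-U_t,\qquad\partial_tF_\eps(U)=J\Lambda U_t+2Q(U,U_t).
\]
Next, $F_0(V)-F_0(U)=F_\eps(U)-F_0(U)$, and each term on the right contains a factor $D^jU$ with $j\ge1$. This gives the second bound. Differentiating the same identity in time, we get
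\[
|V_t-U_t|\le C\eps\big([U_{tx}]_3+M[U_x]_3\big).
\]
Since $V_t+\partial_xF_0(V)=V_t-U_t$, estimate \eqref{t1} bounds the first term of $\RR(V)$ by $C\eps N(U)$.

Fix $t$ and write $\mathcal E_\eps V=V+\LL_0+\LL_1$. The operators $\Lambda$ and $Q$ commute with the reflection $x\mapsto1-x$. By \eqref{ode},
\begin{align*}
F_\eps(\mathcal E_\eps V)-F_\eps(U)={}&F_\eps(V)-F_0(V)+2Q(\LL_0,\LL_1)\\
&+2Q(V-V(0,t),\LL_0)+2Q(V-V(1,t),\LL_1).
\end{align*}
The right hand side is $O(\eps M)$, by \eqref{o1} and the inequality $(x+\eps)e^{-\gamma x/\eps}\le C\eps$. The left hand side equals $J\Lambda z+Q(\mathcal E_\eps V+U,z)$, where $z=\mathcal E_\eps V-U$. The boundary values in \eqref{ode} give $|z|_\partial\le C\eps M$. Hence $[z]_4\le C\eps M$ by Lemma \ref{ell}.

In particular, $\sqrt b\,D^2U=\Gamma(V)+O(\eps M)$ at both ends. Therefore \eqref{bc} implies $\Gamma_2+\alpha_1\Gamma_1=O(\eps M)$ at $V(0,t)$, and $\Gamma_2-\alpha_2\Gamma_1=O(\eps M)$ at $V(1,t)$. The derivatives of these two functions with respect to $u$ are close to $1$. By \eqref{gam}, the boundary terms of $\RR(V)$ are $O(\eps M)$, and $M\le CN(U)$.
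\end{proof}

\begin{lemma}\label{hypstab}
There is $\delta_3>0$ such that, if $V$ and $\widetilde V$ have norm at most $\delta_3$ in $W^{1,\infty}((0,1)\times(0,T))$, then for $t\le T$
\[
e^{2\mu t}\|V(t)-\widetilde V(t)\|^2\le C\|V(0)-\widetilde V(0)\|^2+C\int_0^te^{2\mu s}\big(\RR(V)+\RR(\widetilde V)\big)^2ds.
\]
\end{lemma}

\begin{proof}
Let $W=V-\widetilde V$ and $\RR=\RR(V)+\RR(\widetilde V)$. Let $H=I+E_0$, with $E_0$ given by \eqref{E} for $Z=V+\widetilde V$. Then $W_t+\partial_x(JHW)=f$, where $\|\omega^{-1/2}f\|\le\RR$. The matrix $S=\phi H+\tilde\phi J$ is symmetric and uniformly positive, and $B=SJH=\phi HJH+\tilde\phi H$ is symmetric. Therefore
\[
\frac d{dt}\langle SW,W\rangle\le\langle B_xW,W\rangle-BW\cdot W\Big|_0^1+C\delta_3\|W\|^2+C\RR\|\omega^{1/2}W\|.
\]
Moreover,
\begin{align*}
BW\cdot W&=\phi_+W_+^2-\phi_-W_-^2+O(\delta_3)|W|^2,\\
B_xW\cdot W&=\phi_+'W_+^2-\phi_-'W_-^2+O(\delta_3\omega)|W|^2.
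\end{align*}
Since $g_i'(0)=\alpha_i$, the quantities $|W_+-r_1W_-|$ at $x=0$ and $|W_--r_2W_+|$ at $x=1$ are at most $C(\delta_3|W|+\RR)$. By \eqref{w2}, the boundary contribution is at most $C\RR^2$ when $\delta_3$ is small. Using \eqref{w1}, we arrive at $\frac d{dt}\langle SW,W\rangle+2\mu\langle SW,W\rangle\le C\RR^2$, and we integrate.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}
We use the smooth solutions $U^n$ of Section \ref{sec3}, now with $\eps^{1/2}\le h=2^{-n}<2\eps^{1/2}$. Set
\[
e_\eps=\eps^{3/4}c_n+\eps\|U_0\|_\BB.
\]
Then $e_\eps\le C\eps^{3/4}\|U_0\|_\BB$. If $U_0\in[H^2_0]^2$, then $c_n\le Ch^{1/2}\|U_0\|_{H^2}$, and so $e_\eps\le C\eps\|U_0\|_{H^2}$. It is therefore enough to bound the left hand side of \eqref{conv} by $Ce_\eps e^{-\mu t}$.

Let $V^\eps=F_0^{-1}(F_\eps(U^n))$. By \eqref{ind} and \eqref{o1},
\begin{equation}\label{lip}
|V^\eps|+|V^\eps_t|+|V^\eps_x|\le Ce^{-\mu t}\|U_0\|_\BB.
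\end{equation}
Lemma \ref{outer}, together with \eqref{t2} and \eqref{reg}--\eqref{init}, gives
\begin{equation}\label{res}
\|V^\eps(0)-U_0\|+\Big(\int_0^\infty e^{2\mu t}\RR(V^\eps)^2dt\Big)^{1/2}\le Ce_\eps.
\end{equation}
By Ascoli's theorem, $V^\eps$ converges locally uniformly, along a sequence $\eps\to0$, to a function $V$ that satisfies \eqref{lip}. Since $\|f\|_{L^1}\le C\|\omega^{-1/2}f\|$, estimate \eqref{res} shows that $V$ solves \eqref{sv} with datum $U_0$. Lemma \ref{hypstab} gives uniqueness. For every $\eps\le\eps_0$, it also gives
\[
\|V^\eps(t)-V(t)\|\le Ce_\eps e^{-\mu t}.
\]

The inequality $\|z\|_{L^\infty}\le C\|z\|^{2/3}\|z\|_{W^{1,\infty}}^{1/3}$ now yields $|V^\eps-V|\le C\eps^{1/2}e^{-\mu t}\|U_0\|_\BB$. The layers are Lipschitz in $V$ and have width $\eps$. Hence
\[
\|\mathcal E_\eps V^\eps-\mathcal E_\eps V\|\le\|V^\eps-V\|+C\eps^{1/2}\|V^\eps-V\|_{L^\infty}\le Ce_\eps e^{-\mu t}.
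\]
By \eqref{o2} and \eqref{ind}, $\|U^n-\mathcal E_\eps V^\eps\|\le Ce_\eps e^{-\mu t}$. Finally $\|U_0^n\|_\BB\le C\|U_0\|_\BB$, so $U_0^n\in\mathcal O_\eps$ if $\|U_0\|_\BB$ is small enough. Then \eqref{decay} and \eqref{reg} give $\|U^\eps-U^n\|\le Ce_\eps e^{-\mu t}$. Adding the three estimates completes the proof.\qed

\medskip
We end this section with the gains for which the linearized limit problem has no reflection.

\begin{corollary}\label{cor}
Assume that $c_*>0$, $a_1\neq0$, $\alpha_1=\alpha_2=1$ and
\[
\varrho:=\frac{a_1}{48}+\frac{a_2-a_3+a_4}{4(6a+15\sqrt b)}\neq0.
\]
The conditions on the coefficients hold for the water wave values \eqref{phys}. If $U_0\neq0$ is small in $\BB$, the solution $V$ of \eqref{sv} satisfies $V(t)\neq0$ for all $t$, and
\[
\log\log\frac1{\|V(t)\|_{L^\infty}}=t\log2+O(1)\qquad\text{as }t\to\infty.
\]
\end{corollary}

\begin{proof}
The Riemann invariants $R_\pm=\frac2{a_1}(\sqrt{1+a_1\eta}-1)\pm u$ are constant along the characteristics of speeds $a_1u\pm\sqrt{1+a_1\eta}$. By \eqref{gi}, the boundary conditions read
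\[
R_+=\varrho R_-^2+O(|R_-|^3)\ \text{ at }x=0,\qquad R_-=\varrho R_+^2+O(|R_+|^3)\ \text{ at }x=1.
\]
Follow a characteristic through its reflections, and let $R$ be the invariant that it carries. If $R=0$ initially, it remains zero. Otherwise, for small data, $q=-\log|\varrho R|$ is at least $2$, and each reflection replaces $q$ by a number in $[2q-1,2q+1]$. After $k$ reflections, $2^k(q_0-1)\le q\le2^k(q_0+1)$, where $q_0$ is the initial value.

By \eqref{lip} the speeds are $\pm1+O(e^{-\mu t})$, so $k=t+O(1)$ at time $t$. We apply the lower bound on $q$ to all characteristics, and the upper bound to one with $R\neq0$. For the values \eqref{phys}, we have $a>0$ and $a_2-a_3+a_4=(1-\theta^2)/2>0$, so $\varrho>0$.
\end{proof}

\section{Further comments and open problems}\label{sec6}

\noindent$\bullet$ \textit{\textbf{Steep data.}}
Smallness in $\BB$ controls the slope, so the waves are absorbed before they can break. A wave of small amplitude and large slope breaks inside the channel for the limit system, and one expects \eqref{sys} to produce rapid oscillations. Our estimates do not cover this case.

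\begin{questionA}
Does $\|U(t)\|$ decay exponentially, uniformly in small $\eps$, for a fixed smooth datum that is small only in $L^\infty$?
\end{questionA}

\noindent$\bullet$ \textit{\textbf{Large boundary layers.}}
The functions $g_1$ and $g_2$ are defined only near the origin. Proposition \ref{var} also uses the smallness of the layers.

\begin{questionB}
How far can the solutions of \eqref{ode} be continued in $V$, and for which $V$ are they stable under the evolution?
\end{questionB}

\section{Appendix}

\subsection{The scaling}
In \cite{CGP}, the parameters of Olver's model are chosen so that the two equations have the same linear part. In particular, the height at which the velocity is measured satisfies $\theta^2=\frac12-\frac1{2\sqrt5}$. If $(\eta,u)$ solves that model on $(0,L)$, then $\alpha\,(\eta,u)(Lx,Lt)$ solves \eqref{sys} with $\eps=\sqrt\beta/L$ and
\begin{equation}\label{phys}
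\begin{gathered}
a=\frac{1-3\theta^2}6>0,\qquad b=\frac{(5\theta^2-1)^2}{120},\\
a_1=a_3=1,\qquad a_2=\frac{\theta^2-1}2,\qquad a_4=2-\theta^2.
\end{gathered}
\end{equation}
The gains $\alpha_1,\alpha_2$ are not affected by this scaling.

\subsection{Proof of \eqref{exp}}
Expand $V+\LL(y;V)=\varphi(y)V+\LL^{(2)}(y;V)+O(|V|^3)$, with $\LL^{(2)}$ quadratic in $V$. By \eqref{ode} and \eqref{fact}, $\varphi(0)=0$ and $\varphi(\infty)=1$, and $z=\varphi'$ solves
\[
z''+k_1z'+k_0z=0,\qquad z(0)=0,\quad z'(0)=k_0.
\]
As $\sqrt b\,k_0=1$, the linear part of $\Gamma$ is the identity. The quadratic term vanishes at $y=0$ together with its derivative, and solves
\[
\Lambda\LL^{(2)}=\begin{pmatrix}\frac{a_1}2u^2(1-\varphi^2)-a_3\eta^2\varphi\varphi''-\frac{a_4}2u^2(\varphi')^2\\[2pt]\eta u\big(a_1(1-\varphi^2)-a_2\varphi\varphi''\big)\end{pmatrix}.
\]
Since $\Lambda z=0$, integration by parts gives
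\[
\sqrt b\,\partial_y^2\LL^{(2)}(0)=\int_0^\infty z\,\Lambda\LL^{(2)}\,dy.
\]
We have $\int z(1-\varphi^2)=\frac23$ and $\int z\varphi\varphi''=-\frac12\int z^3$. So \eqref{exp} follows once we show that $\int z^3=2\kappa$.

Let $m_j=\int_0^\infty z^{3-j}(z')^j\,dy$, so that $m_1=0$. Integrating the derivatives of $z^2z'$, $z(z')^2$ and $(z')^3$, we find
\[
2m_2=k_0m_0,\qquad m_3=2k_1m_2,\qquad3k_1m_3+3k_0m_2=k_0^3.
\]
Therefore
\[
m_0=\frac{2k_0^2}{3(2k_1^2+k_0)}=\frac2{6a+15\sqrt b}=2\kappa.
\]

\end{document}
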